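# The Log-Barrier Recourse Function Determines a Strictly Convex Quadratic Second Stage for Almost All Right-Hand Sides and Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Özevin [9] based an interior point decomposition method for two-stage stochastic convex quadratic programs on the log-barrier recourse function $\rho(\mu,x)$. We ask how much of the second stage can be recovered from this function. Fix any recourse matrices and Hessians such that each scenario objective is strictly convex on its equality constraints and no variable is fixed by them. We show that, for almost all strictly feasible right-hand sides and linear costs, the values of $\rho(\cdot,x)$ at a single point $x$ and on an arbitrarily short interval of $\mu$ determine the whole second stage problem at $x$. Uniqueness holds among all strictly convex, strictly feasible problems of any size, up to ordering and scaling the variables, adding a constant, and adding a block whose central path is a single point. The proof continues the central path to a complex curve and uses residues on that curve.

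## 1. Introduction

Consider the two-stage stochastic convex quadratic program (TSQP) with $K$ scenarios:

$$\min\ \tfrac12x^TGx+c^Tx+\rho(x)\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where

$$\rho(x):=\sum_{i=1}^K\min\Big\{\tfrac12y_i^TH_iy_i+d_i^Ty_i\ :\ W_iy_i=h_i-T_ix,\ y_i\ge0\Big\}. \tag{1.2}$$

Here $x\in\mathbb R^n$ and $y_i\in\mathbb R^m$. The matrices $G$ and $H_i$ are positive semidefinite, and the scenario probabilities are absorbed into $H_i$ and $d_i$. For $\mu>0$ the log-barrier recourse function is

$$\rho(\mu,x):=\sum_{i=1}^K\min\Big\{\tfrac12y_i^TH_iy_i+d_i^Ty_i-\mu e^T\ln y_i\ :\ W_iy_i=h_i-T_ix,\ y_i>0\Big\}. \tag{1.3}$$

Zhao [12] proved that these functions form a self-concordant family in the linear case, and Mehrotra and Özevin [9] proved it in the quadratic case. In the resulting algorithms each scenario is solved separately, and the first stage works only with the sum (1.3) and its derivatives. It is natural to ask what this sum reveals about the scenarios.

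The unsmoothed function (1.2) loses information. At a fixed $x$ it is one number, and even as a function of $x$ it is unaffected by an inequality that is never active. One might expect (1.3) to lose a great deal as well, since it is obtained by minimizing over $mK$ variables and adding over the scenarios.

In this paper we show that, for strictly convex recourse, almost nothing is lost. The matrices $W_i,H_i,T_i$ may be arbitrary, provided that $H_i$ is positive definite on $\ker W_i$, that $W_i$ has full row rank, and that no variable is fixed by the equalities. Fix $x$, and take strictly feasible $(h_i,d_i)$ outside a proper algebraic set. Then the scalar function $\mu\mapsto\rho(\mu,x)$ determines the second stage objective and every inequality at $x$, including the redundant ones, up to the trivial changes listed in the abstract.

No nondegeneracy is required of a competing problem. If the competitor has no more variables than the original, then $O(m^2K^2)$ generic exact values of the second stage cost along the central path already suffice. If $x$ may also vary, the dependence of the constraints on $x$ is determined too. These are uniqueness results for exact data. We do not give an efficient or numerically stable reconstruction, and linear recourse is not covered.

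The closest earlier work studies the central path as an algebraic curve. For linear programs this goes back to Bayer and Lagarias [1]. Dedieu, Malajovich and Shub [3] used the curve to bound curvature. De Loera, Sturmfels and Vinzant [4] determined its degree and equations, and described its passage through the regions and vertices of the constraint arrangement. Hoşten, Shankar and Torres [7] studied the degree for quadratic and semidefinite programs. All of these papers start from the data and describe the curve. We go in the opposite direction, starting from one scalar function on the curve.

Inverse parametric programming, as in Hempel, Goulart and Lygeros [6], constructs some quadratic program with a prescribed solution map, rather than proving uniqueness. For a linear program whose entire right-hand side can be varied, recovery is easy, because the conjugate of the barrier value function is the dual barrier. That argument is not available when only $\mu$ varies. We know of no earlier uniqueness theorem in this setting.

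Two of our tools are classical. One is the reality of the critical points of logarithmic potentials, as in Varchenko [11] and [4]. The other is the residue argument behind the Euler–Jacobi and Cayley–Bacharach theorems [5, Chapter 5].

Section 2 gives a normal form for the second stage and states the assumptions. Section 3 studies the complex central curve and characterizes the affine functions on it by their growth. The identification theorems are stated in Section 4 and proved in Section 5.

We write $e$ for the all-ones vector, $Y:=\operatorname{diag}(y)$ and $S:=\operatorname{diag}(s)$. A prime denotes differentiation in $\mu$. For complex vectors, $u^Tu$ involves no conjugation and $\|u\|^2:=\bar u^Tu$. For index sets we abbreviate $I\cup\{j\}$ by $I+j$ and $I\setminus\{j\}$ by $I-j$. A tilde marks the objects of a competing problem.

## 2. Problem Formulation and Assumptions

Put $N:=mK$. Let $H$ and $W$ be block diagonal with blocks $H_i$ and $W_i$, and let $y,d,h,T$ be the stacked vectors and matrices. From now on $y_j$ denotes the $j$th coordinate of $y\in\mathbb R^N$. Define

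$$q(y):=\tfrac12y^THy+d^Ty,\qquad \mathcal A(x):=\{y\mid Wy=h-Tx\}.$$

Every problem that we consider, including every competitor, satisfies the following assumptions.

**A1** $W$ has full row rank, and $\mathcal A(x)$ contains a positive vector at the points $x$ where $\rho(\mu,x)$ is observed.

**A2** $H$ is positive definite on $\ker W$.

Let $v$ minimize $q$ on $\mathcal A(x)$, with no sign constraints. Choose $Z\in\mathbb R^{N\times p}$ whose columns form a basis of $\ker W$ with $Z^THZ=I$. The points of $\mathcal A(x)$ are $y=Zu+v$, and

$$q(Zu+v)=q(v)+\tfrac12u^Tu .$$

Accordingly, we call a pair $\mathcal P=(Z,v)$ a *program* if $Z$ has full column rank and $Zu+v>0$ for some $u$. We write $a_j^T$ for the $j$th row of $Z$ and put $\Gamma:=ZZ^T$. The central path $u(\mu)$ minimizes $\frac12u^Tu-\mu e^T\ln(Zu+v)$. It is the solution with $y>0$ of

$$u=Z^Ts,\qquad y=Zu+v,\qquad y_js_j=\mu\quad(j=1,\dots,N). \tag{2.1}$$

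Put $\varphi:=\frac12u^Tu$. Since $\rho'(\mu,x)=-e^T\ln y(\mu)$, the second stage cost on the central path is

$$\theta(\mu):=q(y(\mu))=\rho(\mu,x)-\mu\rho'(\mu,x)=q(v)+\varphi(\mu). \tag{2.2}$$

In particular $\varphi'=-\mu\rho''$. Thus $\rho-\tilde\rho$ is affine in $\mu$ on an interval exactly when $\varphi-\tilde\varphi$ is constant there.

Two operations leave $\varphi$ unchanged.

* Programs $(Z,v)$ and $(\tilde Z,\tilde v)$ are *equivalent* if $\tilde ZB=EZ$ and $\tilde v=Ev$, where $B$ is orthogonal and $E$ is a permutation matrix times a positive diagonal matrix. We call such an $E$ a *rescaling*.
* A program is *inert* if its central path is $u(\mu)\equiv0$. An example is the interval $-1\le u\le1$. We also count as inert the programs with $p=0$, including the empty one. Taking the block diagonal direct sum with an inert program does not change $\varphi$.

We now let the variables in (2.1) be complex. Regarding $u$ and $y$ as functions of $s$, define

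$$C:=\{(s,\mu)\in\mathbb C^{N+1}\mid s_j(\Gamma s+v)_j=\mu,\ j=1,\dots,N\}.$$

Call $I\subseteq\{1,\dots,N\}$ *independent* if the vectors $a_j$, $j\in I$, are linearly independent. Each independent $I$ gives a *basic point* $P_I\in C$, defined by

$$\mu=0,\qquad s_I=-\Gamma_{II}^{-1}v_I,\qquad s_j=0\quad(j\notin I). \tag{2.3}$$

At $P_I$ we have $y_j=0$ for $j\in I$. Basic points need not be feasible.

**Definition 2.1** A program with $N\ge1$ is *regular* if the following conditions hold.

**R1** Every $a_j$ is nonzero. Equivalently, no variable is fixed by the equality constraints.

**R2** At every basic point $P_I$, we have $s_j\ne0$ for $j\in I$ and $y_j\neq0$ for $j\notin I$.

**R3** The Jacobian matrix $[\,Y+S\Gamma,\ -e\,]$ has rank $N$ at every point of $C$.

Proposition 4.1 shows that, for every $Z$ satisfying R1, the other two conditions hold for almost all $v$.

## 3. The Complex Central Curve

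### 3.1 Solutions of the Optimality Conditions

Expanding in principal minors gives

$$J:=\det(Y+S\Gamma)=\sum_{I\text{ independent}}\det(\Gamma_{II})\prod_{j\in I}s_j\prod_{j\notin I}y_j . \tag{3.1}$$

The first lemma does not require regularity, so it also applies to competitors.

**Lemma 3.1** *For any program the following statements hold.*

*(i) Every complex solution of (2.1) with $\mu>0$ is real. At such a solution all terms of (3.1) have the same sign, and $J\neq0$.*

*(ii) Along a continuous family of solutions on $[\mu_1,\infty)$, where $\mu_1>0$, we have $u=O(\sqrt\mu)$, and each $|y_j|$ is bounded away from zero.*

*(iii) If convergent Puiseux series in $\mu-\mu_0$ solve (2.1), where $\mu_0\in\mathbb C$, then $u$ is bounded near $\mu_0$. Moreover,*

$$\varphi'=\mu\sum_j y_j'/y_j . \tag{3.2}$$

*For $\mu_0=0$ it follows that $\varphi'\to\sum_j\operatorname{ord}y_j$, where $\operatorname{ord}y_j\ge0$ is the leading exponent of $y_j$.*

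**Proof.** (i) Put $w:=\operatorname{Im}s$. Then $\operatorname{Im}y=\Gamma w$, while $y_j=\mu/s_j$ gives $\operatorname{Im}y_j=-\mu w_j/|s_j|^2$. Hence

$$0\le w^T\Gamma w=-\mu\sum_jw_j^2/|s_j|^2,$$

so $w=0$. Each term of (3.1), divided by $\prod_jy_j$, is positive because $s_j/y_j=\mu/y_j^2>0$.

(ii) Let $(u^1,y^1,s^1)$ be the solution at $\mu_1$. Expanding $(y-y^1)^T(s-s^1)=\|u-u^1\|^2$ gives

$$\|u-u^1\|^2+\sum_j(y_js^1_j+y^1_js_j)=N(\mu+\mu_1).$$

No coordinate changes sign along the family, so every term on the left is nonnegative. Thus $\|u-u^1\|^2\le2N\mu$ and $|y_j^1s_j|\le2N\mu$. The second bound gives $|y_j|\ge|y^1_j|/(2N)$.

(iii) Suppose that $u$ has leading term $(\mu-\mu_0)^{-r}\hat u$ with $r>0$ and $\hat u\ne0$. Whenever $a_j^T\hat u\neq0$, we have $y_j\to\infty$ and hence $s_j\to0$. Since the $a_j$ are real,

$$\overline{\hat u}^{\,T}u=\sum_js_j\,\overline{a_j^T\hat u}\to0 .$$

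But the left side has leading term $(\mu-\mu_0)^{-r}\|\hat u\|^2$, a contradiction. Finally, $\varphi'=u^Tu'=s^Ty'$, which is (3.2). ∎

### 3.2 A Residue Relation among Basic Points

In the rest of Section 3 the program is regular. By R3, $C$ is a smooth algebraic curve.

**Lemma 3.2** *The map $\mu:C\to\mathbb C$ is proper. Its fiber over $0$ consists of the basic points, and $\mu$ is a local coordinate at each of them.*

**Proof.** We first show that if the hyperplanes $y_j=0$, $j\in D$, have a common point in $\mathbb C^p$, then $D$ is independent. Let $I$ be a maximal independent subset of $D$. The hyperplanes of $I$ and those of $D$ have the same intersection. So $y_j(P_I)=0$ for all $j\in D$, and R2 gives $D=I$.

At a point of $C$ with $\mu=0$, the set $D:=\{j\mid y_j=0\}$ is therefore independent, and $s_j=0$ outside $D$. The point is thus $P_D$. Exactly one term of (3.1) is nonzero there, so $J\ne0$ and $\mu$ is a local coordinate.

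For properness, suppose that $\mu$ is bounded and $\|s\|\to\infty$ along a sequence in $C$. We have

$$\bar s^Ty=\|u\|^2+\bar s^Tv,\qquad|\bar s^Ty|\le N|\mu|,$$

so $\|u\|^2=O(\|s\|)$. Along a subsequence, $s/\|s\|$ converges to some $\hat s\neq0$ with $Z^T\hat s=0$. The support $D$ of $\hat s$ is dependent, and $y_j=\mu/s_j\to0$ for $j\in D$. The image of the affine map $u\mapsto y_D$ is closed, so the hyperplanes of $D$ have a common point. This contradicts the first paragraph. ∎

It follows that each connected component of $C$ is a finite branched cover of the $\mu$-plane and contains a basic point. By Lemma 3.1(i), the points over $(0,\infty)$ form finitely many real analytic arcs, each parametrized by all $\mu>0$. We call them the *real sheets*. The central path is one of them. All growth conditions below refer to the limit $\mu\to+\infty$ on every real sheet.

Let $\mathcal O$ be the ring of functions that are rational on each component of $C$ and have no poles on $C$. For $f\in\mathcal O$, the elementary symmetric functions of its values over $\mu$ are rational and locally bounded, so they are polynomials in $\mu$. If $f=O(1)$, these polynomials are constant and $f$ takes finitely many values. Hence

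$$f\in\mathcal O,\ \ f=O(1)\quad\Longrightarrow\quad f\text{ is constant on each component of }C. \tag{3.3}$$

**Lemma 3.3** *Let $I$ be independent. Let $D$ consist of one or two indices outside $I$, with $I+j$ independent for each $j\in D$. Suppose that $f\in\mathcal O$ and $f=o(\mu^{|D|/2})$. If $f$ vanishes at all but possibly one of the basic points $P_L$ with $I\subseteq L\subseteq I\cup D$, then it vanishes at all of them.*

**Proof.** Define

$$g:=\prod_{j\in I}s_j\prod_{j\notin I\cup D}y_j,\qquad \tau(\mu):=\sum_{P\text{ over }\mu}\frac{f(P)g(P)}{J(P)} .$$

The function $\tau$ is rational. We show that it has no poles.

Near a point of $C$ over $\mu_0$, choose a local coordinate $t$ with $\mu-\mu_0=t^r$. By Cramer's rule, the tangent vector $(ds/dt,d\mu/dt)$ is a multiple of the vector of signed maximal minors of the matrix in R3. That vector is nonzero, and its last entry is $\pm J$. Hence $d\mu/dt=\kappa(t)J$ with $\kappa$ holomorphic. The nearby points contribute

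$$\sum_{t^r=\mu-\mu_0}\frac{(fg\kappa)(t)}{r\,t^{r-1}}$$

to $\tau$. Summing over the $r$ roots removes all powers of $t$ whose exponent is not divisible by $r$. This includes every negative exponent that occurs. So $\tau$ is a polynomial.

Let $\gamma$ be the least of the numbers $\det\Gamma_{LL}$ over independent $L$. On a real sheet the terms of (3.1) have the same sign. If $D=\{j\}$, the terms of $I$ and $I+j$ give

$$|J|\ge\gamma|g|(|y_j|+|s_j|)\ge2\gamma|g|\sqrt\mu .$$

If $D=\{j,k\}$, the terms of $I+j$ and $I+k$ give

$$|J|\ge\gamma|g|(|s_jy_k|+|y_js_k|)\ge2\gamma|g|\mu .$$

In both cases $\tau(\mu)\to0$ as $\mu\to+\infty$, so $\tau\equiv0$.

By R2, $g(P_L)\ne0$ exactly when $I\subseteq L\subseteq I\cup D$. Thus $\tau(0)=0$ is a linear relation among the values $f(P_L)$ in the statement, and all its coefficients are nonzero. ∎

### 3.3 Functions of Sublinear Growth

The next theorem shows that the affine structure of the space of $u$ can be read from the covering $\mu:C\to\mathbb C$ alone.

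**Theorem 3.1** *The curve $C$ of a regular program is connected. A function $f\in\mathcal O$ satisfies $f=o(\mu)$ if and only if it is an affine function of $u$.*

**Proof.** Apply Lemma 3.3 with $D=\{j\}$ to the indicator function of a component. It shows that $P_I$ and $P_{I+j}$ lie in the same component. So all basic points lie in the component of $P_\emptyset$, and $C$ is connected.

Affine functions of $u$ are $O(\sqrt\mu)$ by Lemma 3.1(ii). Conversely, let $f=o(\mu)$, and choose $I_0$ such that $\{a_j\}_{j\in I_0}$ is a basis of $\mathbb R^p$. We have $u(P_\emptyset)=0$, and $u(P_{\{j\}})$ is a nonzero multiple of $a_j$. After subtracting an affine function of $u$, we may therefore assume that $f$ vanishes at $P_\emptyset$ and at $P_{\{j\}}$ for $j\in I_0$.

We now use Lemma 3.3 with $|D|=2$. By induction on $|I|$, it gives $f(P_I)=0$ for all $I\subseteq I_0$.

Let $k\notin I_0$, and let $L\subseteq I_0$ be the support of $a_k$ in the chosen basis. By R1, $L$ is nonempty. Choose $j\in L$ and put $I:=L-j$. The sets $I+j$ and $I+k$ are independent, while $I+j+k$ is dependent. The lemma applied to $I$ and $\{j,k\}$ then gives $f(P_{I+k})=0$.

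If $i\in I$, apply the lemma to $I-i$ and $\{i,k\}$. Since $f$ vanishes at $P_{I-i}$, $P_I$ and $P_{I+k}$, it vanishes at $P_{I-i+k}$. Removing the elements of $I$ one at a time in this way gives $f(P_{\{k\}})=0$.

Thus $f(P_I)=0$ whenever $|I|\le1$, and induction on $|I|$ shows that $f$ vanishes at every basic point. By Lemma 3.2, $f/\mu\in\mathcal O$. This function tends to zero on the real sheets, so it is zero by (3.3). ∎

## 4. The Identification Theorems

**Theorem 4.1** *Let $\mathcal P$ be a regular program, and let $\tilde{\mathcal P}$ be any program, of any size. Then $\varphi-\tilde\varphi$ is constant on a nonempty open interval of barrier parameters if and only if $\tilde{\mathcal P}$ is equivalent to the direct sum of $\mathcal P$ and an inert program.*

Regularity holds for almost all data, whatever the structure of the matrices.

**Proposition 4.1** *Fix $W,H,T$ and $x$ such that $W$ has full row rank and A2 and R1 hold.*

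*(i) There is a nonzero polynomial $\Delta$, depending only on $W$ and $H$, such that R2 and R3 hold whenever $\Delta(v)\ne0$. In particular, they hold for all $(h,d)$ outside a proper algebraic set.*

*(ii) Suppose that each scenario is regular by itself, and multiply the objective of scenario $i$ by $\pi_i>0$. Then the whole second stage is regular for all $\pi$ outside finitely many linear hyperplanes.*

Part (i) applies with probability one to a sample in which the pairs $(h_i,d_i)$ are drawn independently from a density. Part (ii) covers regular scenarios that share their recourse matrix, Hessian and cost, for almost all probabilities.

Call a scenario *indecomposable* if the graph on its variables, with an edge $jk$ whenever $\Gamma_{jk}\ne0$, is connected. This says that the scenario is not itself a direct sum of two smaller programs.

**Theorem 4.2** *Consider two TSQPs satisfying A1 and A2, with $\tilde N\le N$ second stage variables in total.*

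*(i) Suppose that the second stage of the first problem is regular at $x$, and that $\rho(\cdot,x)-\tilde\rho(\cdot,x)$ is affine on a nonempty open interval. Then $\tilde N=N$, and there is a rescaling $E$ such that*

$$E\mathcal A(x)=\tilde{\mathcal A}(x),\qquad \tilde q(Ey)-q(y)\ \text{ is constant on }\mathcal A(x). \tag{4.1}$$

*If all scenarios of both problems are indecomposable, then $\tilde K=K$ and $E$ maps scenarios to scenarios.*

*(ii) If the hypotheses of (i) hold for every $x$ in a nonempty open set, then a single rescaling $E$ satisfies (4.1) for all $x\in\mathbb R^n$.*

The regularity needed in (ii) holds near any $x$ with $\Delta(v(x))\ne0$.

Finitely many values of the cost (2.2) are enough. The proof is a dimension count of the kind used by Sontag [10].

**Corollary 4.1** *Let the second stage be regular at $x$, and put $r:=N(N+3)/2+2$. For almost all $(\mu_1,\dots,\mu_r)\in(0,\infty)^r$ the following holds. Every TSQP satisfying A1 and A2, with $\tilde N\le N$ and $\tilde\theta(\mu_k)=\theta(\mu_k)$ for $k=1,\dots,r$, satisfies (4.1) for some rescaling $E$.*

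Condition R3 cannot be omitted from Theorem 4.1.

**Example 4.1** For $0\le t<1/2$, let

$$\Gamma=\begin{pmatrix}1-t&t\\ t&1-t\end{pmatrix},\qquad Z=\Gamma^{1/2},\qquad v=e .$$

At $P_\emptyset$ we have $y=e$, and at $P_{\{1,2\}}$ we have $s=-e$. At $P_{\{1\}}$ we have $s_1=-1/(1-t)$ and $y_2=(1-2t)/(1-t)$, and $P_{\{2\}}$ is symmetric. So R1 and R2 hold.

The central path is $s=\sigma e$ with $\sigma(\sigma+1)=\mu$, and $\varphi=\sigma^2$ for every $t$. The programs are pairwise inequivalent, because the cosine of the angle between $a_1$ and $a_2$ is $t/(1-t)$.

### 4.1 Reconstruction

For a regular program, the proof of Theorem 4.1 gives the following description of the data in terms of $\theta$.

**Step 1.** Form the Riemann surface of the algebraic function $\theta(\mu)$. Its part over finite $\mu$ is $C$.

**Step 2.** Over $\mu=0$ there is exactly one point with $\theta'=0$, which is $P_\emptyset$. There are exactly $N$ points with $\theta'=1$, which are the $P_{\{j\}}$.

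**Step 3.** Consider the functions in $\mathcal O$ that are $o(\mu)$, are real on the real sheets, and vanish at $P_\emptyset$. Choose a basis $u_1,\dots,u_p$ of this space such that $\theta-\theta(P_\emptyset)=\frac12u^Tu$.

**Step 4.** The boundary of the $j$th inequality is the hyperplane through $u(P_{\{j\}})$ orthogonal to that vector. The feasible side is the one containing the central path.

## 5. Proofs of the Identification Theorems

### 5.1 Proof of Theorem 4.1

Sufficiency was noted in Section 2. For necessity, assume that $\varphi-\tilde\varphi$ is constant on an interval.

By Lemma 3.1(i), both central paths are nonsingular solutions of polynomial systems. They are therefore analytic on $(0,\infty)$ and algebraic over $\mathbb C(\mu)$. In particular, $\varphi-\tilde\varphi$ is constant on all of $(0,\infty)$.

We first show that the central path of the competitor is defined on the curve $C$ of $\mathcal P$.

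**Lemma 5.1** *The functions $\tilde s(\mu)$ extend from the central path of $\mathcal P$ to rational functions on $C$. Moreover, $\tilde u(P_\emptyset)=0$ and $\tilde\varphi=\varphi$.*

**Proof.** In the field of meromorphic germs at $\mu=1$, consider the subfields

$$\mathbb F:=\mathbb C(\mu,s),\qquad \tilde{\mathbb F}:=\mathbb C(\mu,\tilde s),\qquad \mathbb F_0:=\mathbb C(\mu,\varphi)=\mathbb C(\mu,\tilde\varphi).$$

Both $\mathbb F$ and $\tilde{\mathbb F}$ are finite extensions of $\mathbb F_0$. Since $C$ is smooth and connected, $\mathbb F$ is its function field.

Expansion at $P_\emptyset$ embeds $\mathbb F_0$ into the algebraically closed field of convergent Puiseux series at $\mu=0$. This embedding has exactly $[\tilde{\mathbb F}:\mathbb F_0]$ extensions to $\tilde{\mathbb F}$. Each extension is determined by the image of $\tilde s$, which is a Puiseux solution of the competitor's equations (2.1).

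No $y_j$ vanishes at $P_\emptyset$, so $\varphi'(P_\emptyset)=0$ by Lemma 3.1(iii). For each extension, the same lemma therefore gives

$$\sum_k\operatorname{ord}\tilde y_k=0,\qquad\operatorname{ord}\tilde y_k\ge0 .$$

So every $\tilde y_k$ has a finite nonzero limit at $\mu=0$. It follows that $\tilde s\to0$, $\tilde u\to0$ and $\tilde y\to\tilde v$. In particular, no entry of $\tilde v$ is zero.

At $(\tilde s,\mu)=(0,0)$, the Jacobian of the competitor's equations with respect to $\tilde s$ is $\operatorname{diag}(\tilde v)$. By the implicit function theorem there is only one solution with $\tilde s\to0$. Hence there is only one extension, and $\tilde{\mathbb F}=\mathbb F_0$.

The same argument with $\mathcal P$ in place of $\tilde{\mathcal P}$ gives $\mathbb F=\mathbb F_0$. Thus $\tilde s$ is rational on $C$ and $\tilde u(P_\emptyset)=0$. Both $\varphi$ and $\tilde\varphi$ vanish at $P_\emptyset$, so their constant difference is zero. ∎

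**Lemma 5.2** *There is a real matrix $B$ with $B^TB=I$ such that $\tilde u=Bu$ on $C$.*

**Proof.** The competitor's equations hold identically on $C$. By Lemma 3.1(iii), $\tilde u$ has no poles on $C$. On each real sheet, beyond the finitely many poles of $\tilde s$, Lemma 3.1(ii) gives $\tilde u=O(\sqrt\mu)$. By Theorem 3.1, $\tilde u$ is an affine function of $u$. Since both vanish at $P_\emptyset$, we have $\tilde u=Bu$ for a complex matrix $B$.

Each basic point is a limit of points with $\mu>0$, so $\tilde u$ is real there by Lemma 3.1(i). The vectors $u(P_{\{j\}})$ span $\mathbb R^p$. Hence $B$ is real.

Put $Q:=B^TB-I$. Since $\tilde\varphi=\varphi$, we have $u^TQu=0$ on $C$. Let $\{a_j\}_{j\in I_0}$ be a basis. Evaluation at $P_{\{j\}}$ gives $a_j^TQa_j=0$. For distinct $j,k\in I_0$, we have $u(P_{\{j,k\}})=s_ja_j+s_ka_k$ with $s_js_k\neq0$ by R2. This gives $a_j^TQa_k=0$. Therefore $Q=0$. ∎

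We can now match the inequalities. At $P_{\{j\}}$ the function $y_j$ has a simple zero and no other coordinate of $y$ vanishes. Thus $\tilde\varphi'=\varphi'=1$ there. The orders of the $\tilde y_k$ at this point are nonnegative integers, and by Lemma 3.1(iii) their sum is one. So exactly one of them vanishes, say $\tilde y_k$ with $k=\sigma(j)$, and its zero is simple.

At $P_{\{j\}}$, therefore, $\tilde s_k$ is finite and all other coordinates of $\tilde s$ vanish. Evaluating $\tilde u=Bu$ there gives

$$\tilde s_k\tilde a_k=s_jBa_j\neq0 .$$

So $\tilde a_k=\lambda_jBa_j$ for a real $\lambda_j\ne0$, and $\tilde y_k=\lambda_ja_j^Tu+\tilde v_k$ on $C$. Both $\tilde y_k$ and $y_j$ vanish at $P_{\{j\}}$. Hence

$$\tilde a_{\sigma(j)}=\lambda_jBa_j,\qquad\tilde v_{\sigma(j)}=\lambda_jv_j,\qquad\tilde y_{\sigma(j)}=\lambda_jy_j\ \text{ on }C. \tag{5.1}$$

Evaluation on the central path shows that $\lambda_j>0$. The map $\sigma$ is injective, because $y_j(P_{\{i\}})\ne0$ for $i\ne j$.

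Let $R$ be the set of indices of $\tilde{\mathcal P}$ outside the range of $\sigma$. By (3.2), (5.1) and $\tilde\varphi=\varphi$,

$$\sum_{k\in R}\tilde y_k'/\tilde y_k=0 .$$

Thus $\prod_{k\in R}\tilde y_k$ is constant on $C$. By Lemma 3.1(ii), each factor is bounded away from zero on the real sheets for large $\mu$. Each factor is therefore $O(1)$, and is constant by (3.3). Since the values of $u$ span $\mathbb R^p$ and include $0$, this means that $B^T\tilde a_k=0$ for $k\in R$.

The competitor now splits along the range of $B$ and its orthogonal complement. By (5.1), the first summand is equivalent to $\mathcal P$. The central path $\tilde u(\mu)=Bu(\mu)$ has zero component in the complement, so the second summand is inert. This proves Theorem 4.1. ∎

### 5.2 Proof of Proposition 4.1

(i) By (2.3), each quantity that R2 requires to be nonzero is a linear form in $v$. For $j\in I$ it is a row of $-\Gamma_{II}^{-1}$ applied to $v_I$. For $j\notin I$ it has coefficient one on $v_j$. None of these forms is zero, so R2 holds outside finitely many hyperplanes. The description of the fiber over $\mu=0$ in Lemma 3.2 used only R2, and it shows that $J\ne0$ on that fiber.

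Over $\mu\neq0$ the equations of $C$ can be written as $\Psi(s,\mu)=v$, where

$$\Psi:(\mathbb C\setminus\{0\})^{N+1}\to\mathbb C^N,\qquad\Psi_j(s,\mu):=\mu/s_j-(\Gamma s)_j .$$

At a solution, the matrix in R3 is $-S$ times the Jacobian of $\Psi$. So R3 holds if R2 holds and $v$ is a regular value of $\Psi$. By generic smoothness [8, Corollary III.10.7], the critical values of a morphism from a smooth complex variety to $\mathbb C^N$ lie in a proper algebraic subset. This gives $\Delta$.

The affine map $(h,d)\mapsto v$ is onto, since $h=Wv+Tx$ and $d=-Hv$ produce any given $v$. Hence $\Delta(v)$ is a nonzero polynomial in $(h,d)$.

(ii) Conditions R1 and R2 can be checked block by block, and they are unaffected by the weights. Let $\Sigma_i$ be the finite set of values of $\mu$ at which $J$ vanishes somewhere on the curve of scenario $i$. By Lemma 3.2, $0\notin\Sigma_i$.

Multiplying the objective by $\pi_i$ divides that block of $\Gamma$ by $\pi_i$ and leaves $v$ unchanged. It maps the curve by $(s,\mu)\mapsto(\pi_is,\pi_i\mu)$, and so replaces $\Sigma_i$ by $\pi_i\Sigma_i$. Outside finitely many linear hyperplanes in $\pi$, these sets are pairwise disjoint.

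At each point of $C$, at most one diagonal block of $Y+S\Gamma$ is then singular. A left null vector of $[\,Y+S\Gamma,\ -e\,]$ is supported on that block, and it is zero by R3 for that scenario. ∎

### 5.3 Proofs of Theorem 4.2 and Corollary 4.1

**Proof of Theorem 4.2.** By (2.2), Theorem 4.1 applies. Since $\tilde N\le N$, the inert summand is empty. Hence $\tilde ZB=EZ$ and $\tilde v=Ev$, with $B$ orthogonal and $E$ a rescaling. Then

$$E(Zu+v)=\tilde Z(Bu)+\tilde v,\qquad\|Bu\|=\|u\|,$$

which gives (4.1). We also have $\tilde\Gamma=E\Gamma E^T$, so $E$ maps the connected components of the graph of $\Gamma$ to those of $\tilde\Gamma$. If all scenarios are indecomposable, these components are the scenarios. This proves (i).

For (ii), note that $\Gamma$ and $\tilde\Gamma$ do not depend on $x$, while $v(x)$ and $\tilde v(x)$ are affine in $x$. Only finitely many rescalings satisfy $\tilde\Gamma=E\Gamma E^T$, because the permutation and the positive diagonal entries of the two matrices determine $E$.

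For each such $E$, the set $\{x\mid\tilde v(x)=Ev(x)\}$ is an affine subspace or is empty. By (i), these finitely many sets cover a nonempty open set, so one of them is $\mathbb R^n$. For this $E$, the identity $\tilde\Gamma=E\Gamma E^T$ gives an orthogonal $B$ with $\tilde ZB=EZ$. Thus (4.1) holds for all $x$. ∎

**Proof of Corollary 4.1.** For each $\tilde N\le N$, the function $\tilde\theta$ is determined by the parameter $\omega:=(\tilde\Gamma,\tilde v,\tilde q(\tilde v))$. This parameter ranges over a semialgebraic set of dimension at most $r-1$. The function $\tilde\theta$ is semialgebraic in $(\omega,\mu)$ and analytic in $\mu$. If $\tilde\theta\not\equiv\theta$, the two functions therefore agree at only finitely many $\mu$.

It follows that the semialgebraic set

$$\{(\omega,\mu_1,\dots,\mu_r)\mid\tilde\theta\not\equiv\theta,\ \ \tilde\theta(\mu_k)=\theta(\mu_k)\text{ for all }k\}$$

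has finite fibers over $\omega$, and so has dimension at most $r-1$. Projection does not increase dimension [2], so its image in $(0,\infty)^r$ has measure zero. Outside the union of these images over $\tilde N\le N$, agreement at the $r$ points forces $\tilde\theta\equiv\theta$. Theorem 4.2(i) then applies by (2.2). ∎

## 6. Concluding Remarks

For a regular, strictly convex second stage, minimizing over the recourse variables and adding over the scenarios does not conceal the data in exact arithmetic. Analytic continuation in $\mu$ reaches every basic solution, feasible or not, and growth at infinity recovers the affine structure.

Theorem 4.1 does not use the block structure. It therefore also applies to the deterministic equivalent of (1.1) whenever that problem satisfies A1 and A2 and is regular. In that case the objective values on the central path followed by the algorithm of [9] determine the deterministic equivalent, in the sense of Theorem 4.1.

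Two questions remain open. The first concerns problems that violate A2, including linear programs. There the primal variables can grow like $\mu$ on real sheets, and the growth condition of Theorem 3.1 no longer singles them out. The second is computational. The curve $C$ has one sheet for each independent set, so the reconstruction of Section 4.1 has exponential size in general. We do not know whether the data can be recovered efficiently from the polynomially many values in Corollary 4.1.
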